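# The Tree-Depth Complexity of Fair Many-to-One Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fair many-to-one matching problem, the left vertices of an $n$-vertex bipartite graph are colored with $c$ colors. Each must be assigned to a neighbor so that, at every right vertex, the numbers of assigned vertices of any two colors differ by at most a given threshold. Javadi and Shokouhi solved the problem in time $2^{2^{\mathrm{td}(c+1)}}n^{O(1)}$, where $\mathrm{td}$ is the tree-depth. We determine how far this can be improved for every fixed $c\ge 3$. Time $2^{O(c^{\mathrm{td}})}n^{O(1)}$ is achievable, while time $2^{o(c^{\mathrm{td}})}n^{O(1)}$ (with effective little-$o$) is not, unless $\mathrm{FPT}=\mathrm{W}[t]$ for every $t$. The lower bound does not use the Exponential Time Hypothesis. Both bounds reflect a sharp boundary: on graphs of tree-depth at most $\log_c\log n+k$, where $k\ge1$, the problem is solvable in time $n^{O(k)}$ and is $\mathrm{W}[t]$-hard with respect to $k$ for every $t$. We also answer a question of Javadi and Shokouhi by showing that there is no polynomial kernel with respect to the vertex cover number, even for three colors, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

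## 1 Introduction

Let $G=(U\cup V,E)$ be a bipartite graph on $n$ vertices whose left side $U$ is colored with $c$ colors. A left-perfect many-to-one matching assigns each vertex of $U$ to one of its neighbors. It is fair if, at every vertex of $V$, the counts of the most and the least frequent color differ by at most a given threshold. One may think of assigning students to schools so that each school receives a balanced mix of social groups. Boehmer and Koana [4] proved that deciding whether a fair matching exists takes polynomial time for two colors, is NP-hard for three colors, and is FPT with respect to $|V|$.

Javadi and Shokouhi [12] studied structural parameters. They showed that the problem is W[1]-hard with respect to the tree-depth $\mathrm{td}$, and also with respect to path-width and $c$ combined. Tree-depth and $c$ together make it FPT, but their running time $O^*(2^{2^{\mathrm{td}(c+1)}})$ is double exponential in both parameters. We ask how much of this cost is necessary.

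**Our Contributions.** For every fixed $c\ge3$, we prove that the optimal dependence on tree-depth is
$$2^{\Theta(c^{\mathrm{td}})},$$
provided that $\mathrm{FPT}\ne\mathrm{W}[t]$ for some $t$ (Corollaries 7 and 13). This assumption is implied by $\mathrm{FPT}\neq\mathrm{W}[1]$. So the double exponential cannot be avoided, and its inner base is exactly the number of colors.

Under the same assumption we locate the limit of polynomial time. The problem is polynomial on graphs with $\mathrm{td}\le\log_c\log n+O(1)$, and the term $O(1)$ cannot be replaced with any computable, nondecreasing, unbounded function of $n$.

For fixed tree-depth, on the other hand, the dependence on $c$ drops to $2^{\mathrm{poly}(c)}$. Assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, we determine the degree of this polynomial up to an additive constant (Theorem 8). Finally, it is asked in [12] whether there is a polynomial kernel with respect to the vertex cover number $\mathrm{vc}$. There is none unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (Theorem 9).

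The table summarizes the results. The algorithms allow a separate threshold at each right vertex. The lower bounds hold for every fixed common threshold, including zero, and the first three hold when all left vertices have degree at most two.

| Setting | Achievable | Not achievable | unless |
|---|---|---|---|
| $c\ge3$ fixed | $O^*(2^{O(c^{\mathrm{td}})})$ | $O^*(2^{o(c^{\mathrm{td}})})$, effective $o$ | $\mathrm{FPT}=\mathrm{W}[t]$ for all $t$ |
| $c\ge3$ fixed, $\mathrm{td}\le\log_c\log n+k$, $k\ge1$ | $n^{O(k)}$ | FPT in $k$ | $\mathrm{FPT}=\mathrm{W}[t]$ for all $t$ |
| $\mathrm{td}\le d$, with $d\ge10$ fixed | $O^*(2^{O(c^{d+1}\log c)})$ | $O^*(2^{O(c^{d-9})})$ | $\mathrm{FPT}=\mathrm{W}[1]$ |
| $c\ge3$ fixed, parameter $\mathrm{vc}$ | FPT [12] | polynomial kernel | $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ |

**Related Work.** Fair matchings were considered by Stoica et al. [19] for the margin-of-victory measure, and by Boehmer and Koana [4] for the Max-Min measure used here. Koutecký, Lassota and Ligthart [14] recently extended the FPT result for $|V|$ to matchings with size constraints. We know of no earlier lower bound on the running time with respect to $\mathrm{td}$ and $c$.

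The closest lower bounds concern integer programs and assume the Exponential Time Hypothesis (ETH). Knop, Pilipczuk and Wrochna [13] excluded time $O^*(2^{2^{o(d)}})$ for dual tree-depth $d$. Hunkenschröder et al. [11] excluded time $O^*(2^{o(\prod_i(\sigma_i+1))})$ for tree-fold programs with level sizes $\sigma_i$. We take the doubling chain from [13] and its recursive arrangement from [11]. Their reductions do not carry over directly. Their variables take double exponential values, and in a matching instance such a value costs as many vertices. We therefore keep all numbers polynomial. To do so, we test equality using sums and sums of squares. This is the idea behind the sets of Behrend [2], and such sets were used for parameterized hardness in [1].

A refutation of ETH has recently been claimed; see [15] for an account. Our results do not depend on its status. Deriving running-time bounds from hardness for a rescaled parameter is a known method; see Molter [16].

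For algorithms, bounds on Graver bases of tree-fold matrices are given in [7, 8]. Applied to the formulation in Section 4 with fixed $c$, the general algorithm of [8] gives time $O^*(2^{O(\mathrm{td}\cdot c^{\mathrm{td}})})$. At tree-depth $\log_c\log n$ this is $n^{O(\log\log n)}$, so the extra factor $\mathrm{td}$ has to be removed to obtain a tight result. We remove it by computing and storing a convex hull for each subtree. We adapt three known ideas: the Steinitz arguments of [7, 9], the fact that Graver bases contain all edge directions [17], and proximity to a blockwise convex relaxation [5]. We prove the versions that we need.

## 2 Preliminaries

We write $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$. Logarithms without a subscript are binary, $\|\cdot\|$ is the maximum norm, and $O^*$ hides a polynomial in the input size. Little-$o$ is effective: $o(c^{\mathrm{td}})$ means at most $c^{\mathrm{td}}/\omega(\mathrm{td})$ for a computable, nondecreasing, unbounded function $\omega$ with positive integer values.

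The depth of a rooted forest is the largest number of vertices on a root-leaf path. An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. The *tree-depth* is the least depth of such a forest. An optimal elimination forest can be found in time $O^*(2^{O(\mathrm{td}^2)})$ [18]. It can also be found in time $n^{O(\mathrm{td})}$, by recursively trying all roots.

From now on, a *matching* of $G=(U\cup V,E)$ is a set $M\subseteq E$ with exactly one edge at each vertex of $U$. For an edge set $M$, a vertex $v\in V$ and a color $j\in[c]$, let $M_j(v)$ be the number of vertices of color $j$ joined to $v$ by $M$. We say that $M$ is *$\ell$-fair at $v$* if $\max_jM_j(v)-\min_jM_j(v)\le\ell$. The maximum degree in $U$ is denoted by $\Delta_U$.

> **Generalized Fair Matching**
> **Input:** A bipartite graph $G=(U\cup V,E)$, a coloring $U\to[c]$ and thresholds $L:V\to\mathbb Z_{\ge0}$.
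> **Question:** Does $G$ have a matching that is $L(v)$-fair at every $v\in V$?

**Fair Matching** is the special case in which all thresholds equal one number $\ell$. Our main reduction starts from the following problem.

> **Binary CSP**
> **Input:** A graph $H$, an integer $N$ in unary and, for each edge $e=vw$, a set $R_e$ of maps $\{v,w\}\to[N]$.
> **Question:** Is there a map $V(H)\to[N]$ whose restriction to each edge $e$ lies in $R_e$?

This problem is W[1]-hard with respect to $|V(H)|$, since it contains Multicolored Clique. We use three further known results.

**Theorem 1** ([3, Proposition 4]). *Binary CSP, given with an elimination forest of $H$ of depth at most $k$, is $\mathrm{W}[t]$-hard with respect to $k$ for every $t$.*

**Theorem 2** ([6]). *Let $r\ge3$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time algorithm maps $r$-SAT instances with $\nu$ variables to equivalent instances, of any problem, with $O(\nu^{r-\varepsilon})$ bits.*

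**Theorem 3** (Steinitz lemma [10]). *Vectors in $\mathbb R^m$ of norm at most $g$ that sum to zero can be ordered so that every prefix sum has norm at most $mg$.*

A nonempty family of vectors is *minimal zero-sum* if it sums to zero and no nonempty proper subfamily does. The nonempty prefixes of such a family have distinct sums. So Theorem 3 gives the following.

$(\ast)$ *A minimal zero-sum family of vectors in $\mathbb Z^m$ of norm at most $g$ has at most $(2mg+1)^m$ members.*

## 3 Hardness Results

In this section we first show that a single right vertex can check $c-1$ linear equations. We then derive all the lower bounds from this fact. The first lemma lets us work with threshold zero and one unconstrained vertex.

**Lemma 4.** *Let $G_0$ be a colored bipartite graph with a distinguished right vertex $s$. Call a matching of $G_0$* good *if it is $0$-fair at every right vertex other than $s$. For any $\ell\ge0$, we can add pendant left vertices to $G_0$, in time polynomial in $|V(G_0)|+c+\ell$, so that the new graph has an $\ell$-fair matching if and only if $G_0$ has a good matching.*

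*Proof.* Attach pendant vertices to $s$ until all color classes have the same size. Then attach $\ell$ pendant vertices of color $1$ to every right vertex. Each matching of $G_0$ extends uniquely to a matching $M$ of the new graph, and
$$\sum_{v\in V}\bigl(M_1(v)-M_j(v)\bigr)=\ell|V|\qquad\text{for every }j\ne1 .$$
If $M$ is $\ell$-fair, then every term is at most $\ell$ and hence equals $\ell$. So the matching of $G_0$ is good. Conversely, if that matching is good, then all terms with $v\ne s$ equal $\ell$. The term of $s$ then equals $\ell$ too, and $M$ is $\ell$-fair. ∎

A *system* consists of equations $A\mathbf x=\mathbf b$ with integer data, called rows, over integer variables with bounds $0\le x\le\beta_x$. Each $\beta_x$ is a positive integer. The *size* of a system is its length with all numbers written in unary. A system is *sparse* if every column of $A$ has $\ell_1$-norm between $1$ and $7$.

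A *$c$-layout* of a system is a rooted forest whose nodes partition the rows into nonempty groups of at most $c-1$ rows, such that the rows containing any one variable lie on a common root-leaf path.

**Lemma 5.** *Let $c\ge3$ and $\ell\ge0$. Given a sparse system with a $c$-layout of depth at most $h$, we can construct an equivalent instance of Fair Matching with $c$ colors and threshold $\ell$, in time polynomial in $c$, $\ell$ and the size of the system. The instance has $\Delta_U\le2$, $\mathrm{td}\le h+7$ and $n\ge\max_x\beta_x$. Moreover, $|V|$ is linear in the number of rows and variables.*

*Proof.* We construct a graph $G_0$. Take a right vertex $s$ and, for each node of the layout, a right vertex called its *hub*. Give the rows of each node distinct colors from $[c-1]$.

A *link* of color $j$ and width $\beta$ between two right vertices is a set of $\beta$ new left vertices of color $j$, each adjacent to exactly these two vertices.

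**Gadget $\Gamma[x]$.** Let $x$ be a variable. For each row $\rho$, create $|A_{\rho x}|$ *ports*, each carrying the hub of $\rho$, the color of $\rho$ and the sign of $A_{\rho x}$. Let $r\in[7]$ be the total number of ports of $x$.

Take a path $p_1,\dots,p_r$ and color its edges alternately $1$ and $2$. At each $p_i$ attach a further path, called a *leg*, with three or four edges. Choose its length so that its far end is at even distance from $p_1$ if the $i$-th port is positive, and at odd distance otherwise. Color the leg so that its first edge has color $3$, its last edge has the color of the port, and consecutive edges have different colors. This is possible for both lengths because $c\ge3$.

We now have a properly edge-colored tree. Call a vertex even or odd according to its distance from $p_1$ in this tree. All vertices except the far ends of the legs become new right vertices, called *inner*. The far end of each leg is identified with the hub of its port. For each inner vertex and each color missing at it, add an edge of that color to $s$. Finally, replace every edge with a link of the same color and of width $\beta_x$.

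Each inner vertex has exactly one link of each color. Thus a matching is $0$-fair there exactly when the vertex takes the same number of left vertices from each of its links. Suppose that this holds at all inner vertices, and write $x$ for the number taken by $p_1$. The two ends of a link together take $\beta_x$ vertices. So every even inner vertex takes $x$ from each link, and every odd one takes $\beta_x-x$. It follows that a hub receives $x$ vertices through a positive port and $\beta_x-x$ through a negative port. Conversely, every value $x\in[0,\beta_x]$ is realized by this rule, with $s$ taking what remains of its links.

**The graph $G_0$.** Add $\Gamma[x]$ for every variable $x$. For each row $\rho$, put
$$\kappa_\rho=\sum_{x:\,A_{\rho x}<0}|A_{\rho x}|\,\beta_x ,$$
and let $D=\max\{0,\max_\rho(b_\rho+\kappa_\rho)\}$. Attach to the hub of $\rho$ exactly $D-b_\rho-\kappa_\rho$ pendant vertices of the color of $\rho$. At each hub, also attach $D$ pendant vertices of every color not used by its rows. Color $c$ is always such a color.

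Consider a matching that is $0$-fair at all inner vertices, and let $\mathbf x$ be the vector of values it defines. A hub receives $D$ vertices of each unused color. In the color of one of its rows $\rho$, it receives
$$D+(A\mathbf x)_\rho-b_\rho \tag{1}$$
vertices. Hence $G_0$ has a good matching if and only if the system is feasible. Lemma 4 turns $G_0$ into the required instance.

It remains to bound the tree-depth. Put $s$ at the root and the layout below it. The inner vertices of a gadget, with links viewed as edges, have an elimination tree of depth at most $5$. Three levels suffice for $p_1,\dots,p_r$, and two more suffice for the at most three other inner vertices of each leg. Hang this tree below the deepest hub used by the gadget. Now every link joins a vertex to one of its ancestors. Make each left vertex a child of its deepest neighbor. The total depth is at most $1+h+5+1$. The other assertions are immediate from the construction. ∎

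**Doubling chains.** A *chain of length $B\ge2$* consists of variables $y_0,\dots,y_{B-1}$ with bounds $0\le y_i\le2^i$, and the rows
$$y_i-2y_{i-1}=0,\qquad i\in[B-1].$$
Its solutions are given by $y_i=2^iy_0$ with $y_0\in\{0,1\}$.

If $B\le c^h$, then the chain has a $c$-layout of depth at most $h$, as observed in [11]. Indeed, given a sequence of at most $c^h-1$ rows, put at the root those whose position is divisible by $c^{h-1}$, if there are any. These are at most $c-1$ rows. The others form intervals of at most $c^{h-1}-1$ rows, which we arrange recursively below the root. Any two consecutive rows then lie on a common root-leaf path.

**Theorem 6.** *Fix $c\ge3$ and $\ell\ge0$. Fair Matching with $c$ colors and threshold $\ell$, on graphs with $\Delta_U\le2$ and $\mathrm{td}\le\log_c\log n+k$, is $\mathrm{W}[t]$-hard with respect to $k$ for every $t$.*

*Proof.* By Theorem 1, we may reduce from Binary CSP with a given elimination forest of depth at most $k$. We may assume that $N\ge|V(H)|\ge2$, that $H$ has no isolated vertex, and that every $R_e$ is nonempty.

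Let $\varphi(a)=a+N^2a^2$. For each vertex $v$ of $H$, fix an incident edge $e_v$. Introduce a variable $x_{e,p}\in\{0,1\}$ for each edge $e$ and each $p\in R_e$, and take the rows
$$\sum_{p\in R_e}x_{e,p}=1\qquad\text{for every }e\in E(H), \tag{2}$$
$$\sum_{e\ni v}\ \sum_{p\in R_e}\varphi(p(v))\,x_{e,p}\;-\;\deg(v)\sum_{p\in R_{e_v}}\varphi(p(v))\,x_{e_v,p}=0\qquad\text{for every }v\in V(H). \tag{3}$$
We claim that this system is feasible if and only if the Binary CSP instance is satisfiable.

**Proof of Sufficiency.** Let $f$ be a satisfying map. Set $x_{e,p}=1$ exactly when $p$ is the restriction of $f$ to $e$. Then (2) holds, and both terms of (3) equal $\deg(v)\varphi(f(v))$.

**Proof of Necessity.** By (2), a solution selects one map $p_e\in R_e$ for every edge $e$. Fix $v$, and write $a_e=p_e(v)$ for $e\ni v$, $a=a_{e_v}$ and $\delta=\deg(v)$. Row (3) says that
$$\Bigl(\sum_{e\ni v}a_e-\delta a\Bigr)+N^2\Bigl(\sum_{e\ni v}a_e^2-\delta a^2\Bigr)=0 .$$
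The first bracket has absolute value less than $N^2$, so both brackets vanish. Therefore
$$\sum_{e\ni v}(a_e-a)^2=\delta a^2-2\delta a^2+\delta a^2=0.$$
The selected maps thus agree at every vertex, and together they form a satisfying map.

Next we make the system sparse. After collecting terms, every coefficient has absolute value at most $(N-1)(N+N^4)<N^6$. Let $B=\lceil6\log N\rceil$. Replace each variable $x_{e,p}$ with its own chain $y_0,\dots,y_{B-1}$. Replace each term $\pm\alpha x_{e,p}$ with $\pm\sum_i\alpha_iy_i$, where $\alpha=\sum_i\alpha_i2^i$ is the binary expansion.

The new system is equivalent to the old one. Each variable contributes at most $3$ to the norm of its column through chain rows. It has coefficient $\pm1$ in at most three other rows. So the system is sparse. Its largest bound is $2^{B-1}$, which lies between $N$ and $N^6$, so its size is polynomial.

Let $h$ be an integer with $c^h\ge6\log N$, so that $B\le c^h$. Arrange the rows (3), one per node, along the given elimination forest. Put row (2) of an edge $e$ in a new child of the deeper end of $e$. Below it, hang a layout of depth at most $h$ for the chain of each $x_{e,p}$. This is a $c$-layout of depth at most $k+1+h$. In polynomial time, Lemma 5 now gives an equivalent instance with $n\ge N$ and
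$$\mathrm{td}\le k+h+8 . \tag{4}$$
Take $h=\lceil\log_c(6\log N)\rceil\le\log_c\log N+3$. Then $\mathrm{td}\le\log_c\log n+(k+11)$, so this is a parameterized reduction. ∎

**Corollary 7.** *Fix $c\ge3$ and $\ell\ge0$, and suppose that $\mathrm{FPT}\ne\mathrm{W}[t]$ for some $t$. Let $\omega$ be a computable, nondecreasing, unbounded function with positive integer values. Then Fair Matching with $c$ colors, threshold $\ell$ and $\Delta_U\le2$*

*(a) cannot be solved in time $2^{c^{\mathrm{td}}/\omega(\mathrm{td})}n^{O(1)}$;*

*(b) cannot be solved in polynomial time on graphs with $\mathrm{td}\le\log_c\log n+\omega(n)$.*

*Proof.* We show that either algorithm would make the problem in Theorem 6 FPT.

(a) An instance of that problem has $c^{\mathrm{td}}\le c^k\log n$. Let $d_k$ be the least integer with $\omega(d_k)\ge c^k$. If $\mathrm{td}\ge d_k$, then the exponential factor is at most $n$. Otherwise it is at most $2^{c^{d_k}}$.

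(b) If $\omega(n)\ge k$, run the assumed algorithm. Otherwise $n$ is bounded by a computable function of $k$, and we use brute force. ∎

The reduction is also polynomial in $c$. This gives a lower bound when the tree-depth is fixed and the number of colors grows.

**Theorem 8.** *Fix $d\ge10$ and $\ell\ge0$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, Fair Matching with threshold $\ell$ cannot be solved in time $2^{O(c^{d-9})}n^{O(1)}$ on graphs with $\mathrm{td}\le d$ and $\Delta_U\le2$.*

*Proof.* Take an instance of Binary CSP with $|V(H)|=k$. Apply the reduction of Theorem 6 with
$$h=d-9,\qquad c=\max\bigl\{3,\ k+1,\ \lceil(6\log N)^{1/h}\rceil\bigr\}.$$
All $k$ rows (3) now fit in a single node of the layout. So $k$ may be replaced with $1$ in (4), which gives $\mathrm{td}\le d$. Moreover, $c^h\le(k+3)^h+6\cdot2^h\log N$. Since $h$ is a constant, the assumed algorithm would solve Binary CSP in time $2^{O((k+3)^h)}N^{O(1)}$. ∎

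Our last lower bound concerns kernels.

**Theorem 9.** *Fix $c\ge3$, $\ell\ge0$, an integer $r\ge3$ and $\varepsilon\in(0,1)$, and suppose that $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Fair Matching with $c$ colors, threshold $\ell$ and $\Delta_U\le r$ has no kernel with $O(|V|^{r-\varepsilon})$ bits. Consequently, without a bound on $\Delta_U$, it has no polynomial kernel with respect to $|V|$ or $\mathrm{vc}$.*

*Proof.* Take an $r$-SAT instance with $\nu$ variables and $\mu=O(\nu^r)$ distinct clauses. Let $B\ge2$ be the least integer with $2^{B-1}\ge\mu$. For each literal $z$, take a chain $y^z_0,\dots,y^z_{B-1}$, a variable $w_z\in[0,2^{B-1}]$ and the row
$$\rho_z:\quad w_z-y^z_{B-1}=0 .$$
For each pair of complementary literals, add the row $y^z_0+y^{\bar z}_0=1$. This system is sparse. As its layout, use a path with one row per node, and give every row color $1$.

Build the graph $G_0$ from the proof of Lemma 5. For each clause, add a left vertex of color $1$ that is adjacent to the hub of $\rho_z$ for every literal $z$ of the clause. Suppose that a matching is $0$-fair at all inner vertices and sends $n_z$ clause vertices to the hub of $\rho_z$. By (1), it is $0$-fair at this hub if and only if
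$$n_z+w_z=y^z_{B-1}. \tag{5}$$
The other hubs check their rows as before.

**Proof of Sufficiency.** Given a satisfying assignment, let $y^z_0$ be the truth value of $z$. Match every clause vertex to the hub of one of its true literals. Then $n_z\le y^z_{B-1}$ for all $z$, so we can choose $w_z$ to satisfy (5). This gives a good matching.

**Proof of Necessity.** In a good matching, the values $y^z_0$ form a truth assignment. If a clause vertex is matched to the hub of $\rho_z$, then (5) gives $y^z_{B-1}>0$, so $z$ is true. Hence every clause is satisfied.

Lemma 4 now gives an equivalent instance of Fair Matching. It has polynomial size, $\Delta_U\le r$, and $\mathrm{vc}\le|V|=O(\nu B)=O(\nu\log\nu)$. A kernel with $O(|V|^{r-\varepsilon})$ bits would have $O(\nu^{r-\varepsilon/2})$ bits, contradicting Theorem 2. For the last assertion, choose $r$ larger than the degree of the supposed polynomial. ∎

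## 4 FPT Results

In this section we give an algorithm that matches Corollary 7. For each subtree of an elimination forest, we consider the set of its possible contributions to its ancestors. These sets can be too large to list. However, they have the following property, which gives their convex hulls short descriptions.

Let $g$ be a positive integer. A finite set $S\subseteq\mathbb Z^m$ is *$g$-flexible* if, for all $x,y\in S$, we can write $y-x=z_1+\dots+z_r$ with integer vectors $z_i$ of norm at most $g$, such that
$$x+\sum_{i\in I}z_i\in S\qquad\text{for every }I\subseteq[r].$$
We call the $z_i$ *steps* from $x$ to $y$.

**Lemma 10.** *The following hold.*

*(a) A Minkowski sum of $g$-flexible sets is $g$-flexible.*

*(b) If $T\subseteq\mathbb Z^m\times\mathbb Z^\sigma$ is $g$-flexible, then $\{x:(x,0)\in T\}$ is $g(2\sigma g+1)^\sigma$-flexible.*

*Now let $S\subseteq\mathbb Z^m$ be nonempty and $g$-flexible, where $m\ge1$.*

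*(c) Every point of $\operatorname{conv}S$ is within distance $m^2g$ of $S$.*

*(d) The polytope $\operatorname{conv}S$ is defined by the inequalities $\lambda\cdot x\le\max_{y\in S}\lambda\cdot y$, over all $\lambda\in\mathbb Z^m$ with $\|\lambda\|\le(mg)^m$.*

*Proof.* (a) Take the steps of all summands together.

(b) Take steps from $(x,0)$ to $(y,0)$. Their last $\sigma$ coordinates sum to zero. Partition the steps into groups that are minimal zero-sum on these coordinates, and replace each group with its sum. The bound follows from $(\ast)$.

(c) Let $x,y\in S$ have steps $z_1,\dots,z_r$, and let $0\le\theta\le1$. The polytope
$$\Bigl\{\alpha\in\mathbb R^r:\ 0\le\alpha_i\le1,\ \ \sum_i\alpha_iz_i=\theta(y-x)\Bigr\}$$
contains $(\theta,\dots,\theta)$. Each of its vertices has at most $m$ fractional coordinates. Rounding a vertex down gives a point of $S$ within distance $mg$ of $x+\theta(y-x)$.

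By induction, a convex combination of $j+1$ points of $S$ is within distance $jmg$ of $S$. Indeed, write it as $(1-\theta)w+\theta y$, where $w$ is a combination of $j$ points, and replace $w$ with a nearest point $x\in S$. Carathéodory's theorem lets us take $j\le m$.

(d) Let $\Phi$ be a nonempty face of $\operatorname{conv}S$, possibly the whole polytope. Let $z$ be a step from $x$ to $y$, where $x,y\in S\cap\Phi$. The points $x+z$ and $y-z$ belong to $S$ and their midpoint lies in $\Phi$, so both lie in $\Phi$. Hence the linear space parallel to $\Phi$ is spanned by integer vectors of norm at most $g$. By Cramer's rule, its orthogonal complement has a basis of integer vectors of norm at most $m!\,g^m\le(mg)^m$.

For the whole polytope, these vectors and their negatives define the affine hull. For a facet $\Phi$, some basis vector $\lambda$ is not constant on $S$, and then $\lambda$ or $-\lambda$ defines that facet. ∎

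The next lemma shows that, once the convex hulls are known, it is enough to search near a solution of a linear program. The radius does not depend on the number of sets.

**Lemma 11.** *Let $A_1,\dots,A_p\subseteq\mathbb Z^m$ be nonempty and $g$-flexible, let $\pi$ be the projection onto a nonempty set of coordinates, and let $b$ be an integer vector. Let $(w_1,\dots,w_p)$ be a vertex of*
$$P=\Bigl\{(x_1,\dots,x_p)\in\prod_j\operatorname{conv}A_j:\ \pi\Bigl(\sum_jx_j\Bigr)=b\Bigr\}.$$
*If $P$ contains a point of $\prod_jA_j$, then it contains such a point $(y_1,\dots,y_p)$ with*
$$\sum_j\|y_j-w_j\|\le2m^3g(2mg+1)^m .$$

*Proof.* The polytope $P$ is cut out of $\prod_j\operatorname{conv}A_j$ by at most $m$ equations. So the smallest face of this product containing $(w_1,\dots,w_p)$ has dimension at most $m$. That face is a product of faces. Hence all but at most $m$ of the $w_j$ are vertices of $\operatorname{conv}A_j$, and these belong to $A_j$. By Lemma 10(c), there are points $x_j\in A_j$ with $\sum_j\|x_j-w_j\|\le m^3g$.

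Let $(y'_1,\dots,y'_p)\in P\cap\prod_jA_j$, and collect steps from $x_j$ to $y'_j$ for all $j$. Their projections sum to $e=b-\pi(\sum_jx_j)$, and $\|e\|\le m^3g$. As long as some nonempty family of steps has projections summing to zero, delete it. Let $y_j$ be $x_j$ plus its remaining steps. Then $y_j\in A_j$ and $\pi(\sum_jy_j)=b$.

To count the remaining steps, write $-e$ as a sum of $m^3$ integer vectors of norm at most $g$. Add these vectors to the projections of the remaining steps, and partition the resulting family into minimal zero-sum families. Each of these contains an added vector. By $(\ast)$, at most $m^3(2mg+1)^m$ steps remain. Therefore
$$\sum_j\|y_j-w_j\|\le m^3g+m^3g(2mg+1)^m,$$
which proves the lemma. ∎

**Theorem 12.** *Let $c\ge2$, and suppose that an elimination forest of depth $d$ is given. For every $q\in[0,d-1]$, Generalized Fair Matching can be solved in time*
$$c^{\,O((q+1)^3c^{\,d-q+1})}\cdot n^{O(cq+1)} .$$
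*It can also be solved in time $n^{O(cd)}$. All hidden constants are absolute.*

*Proof.* We may assume that $G$ has no isolated vertex and that $L(v)\le n$ for all $v\in V$.

**Signatures.** Let $M$ be any edge set. Its *signature* at $u\in U$ is the number of its edges at $u$. Its signature at $v\in V$ is the vector $(M_j(v)-M_c(v))_{j\in[c-1]}$. Signatures have at most $c-1$ entries, each in $[-n,n]$, and they add up over disjoint edge sets. Put
$$F_u=\{1\},\qquad F_v=\bigl\{(a_j-a_c)_{j\in[c-1]}:\ a_1,\dots,a_c\in[0,L(v)]\bigr\}.$$
We say that $M$ *satisfies* a vertex $t$ if its signature at $t$ lies in $F_t$. For $v\in V$, this means that the color counts lie in $[0,L(v)]$ after a common shift, which is exactly $L(v)$-fairness. So the solutions are the edge sets that satisfy all vertices. Note that $F_v$ is a Minkowski sum of $cL(v)$ sets $\{0,z\}$, where $z$ is a unit vector or $(-1,\dots,-1)$.

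For a vertex $t$, let $E_t$ be the set of edges with an end in the subtree rooted at $t$. Consider the sets $M\subseteq E_t$ that satisfy every vertex of this subtree. Let $S_t$ consist of their concatenated signatures at the proper ancestors of $t$. If some $S_t$ is empty, the answer is no. If $S_t$ is nonempty for every root $t$, the answer is yes. (For a root, the only possible element is the empty vector.)

The set $E_t$ is the disjoint union of the sets $E_{t'}$ of the children $t'$ and of the edges from $t$ to its ancestors. Use the coordinates of the proper ancestors of $t$, followed by those of $t$. Let $T_t$ be the Minkowski sum of the following *summands of $t$*:

- the set $S_{t'}$, for each child $t'$;
- the set $\{0,z_e\}$, for each edge $e$ from $t$ to an ancestor, where $z_e$ is the signature vector of $\{e\}$;
- the one-point or two-point sets whose sum is $\{0\}\times(-F_t)$.

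Then
$$S_t=\{x:(x,0)\in T_t\}. \tag{6}$$
There are $O(cn)$ summands, and those of the last two kinds are $1$-flexible.

Put $g_h=(2c)^{c^h-1}$. Then $g_0=1$, and for $\sigma\le c-1$ we have
$$g_h(2\sigma g_h+1)^\sigma\le g_h(2cg_h)^{c-1}=g_{h+1}.$$
Let $t$ have depth $i$, where roots have depth $1$. By (6), Lemma 10(a), Lemma 10(b) and induction from the leaves, the summands of $t$ are $g_{d-i}$-flexible and $S_t$ is $g_{d-i+1}$-flexible. The summands have at most $ci$ coordinates. Define
$$R_i=2(ci)^3g_{d-i}\,(2ci\,g_{d-i}+1)^{ci},\qquad K_i=(2R_i+1)^{ci},\qquad K=\prod_{i=q+1}^dK_i .$$
Then $\log K_i=O(i^3c^{\,d-i+2}\log c)$. Since $\sum_{j\ge0}(j+1)^32^{-j}$ converges, we obtain
$$\log K=O\bigl((q+1)^3c^{\,d-q+1}\log c\bigr). \tag{7}$$

**The search procedure.** Let $t$ have depth $i>q$ and summands $A_1,\dots,A_p$. Suppose that, for every proper descendant $t'$ of $t$, the set $S_{t'}$ is nonempty and we have stored at most $K$ inequalities defining $\operatorname{conv}S_{t'}$. The procedure $\mathrm{Search}(t,\pi,b)$ finds a point $y\in T_t$ with $\pi(y)=b$, or reports that there is none. By (6), the call $\mathrm{Search}(t,\mathrm{id},(x,0))$ tests whether $x\in S_t$. The procedure has three steps.

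1. Use linear programming to find a vertex $(w_1,\dots,w_p)$ of the polytope $P$ of Lemma 11. If $P$ is empty, report that there is no point.
2. For each $j$, list the set $A'_j$ of points of $A_j$ within distance $R_i$ of $w_j$. There are at most $K_i$ candidates. If $A_j$ is the set of a child, test each candidate by a recursive call.
3. Let $Y_0=\{0\}$. For $j=1,\dots,p$, let $Y_j$ consist of the points of $Y_{j-1}+A'_j$ within distance $R_i$ of $w_1+\dots+w_j$. Return a point $y\in Y_p$ with $\pi(y)=b$, or report that there is none.

Every returned point belongs to $T_t$. Conversely, suppose that a suitable point exists, and take $y_1,\dots,y_p$ from Lemma 11. Since $\sum_j\|y_j-w_j\|\le R_i$, we have $y_j\in A'_j$ and $y_1+\dots+y_j\in Y_j$ for every $j$. So the procedure is correct.

Each $Y_j$ has at most $K_i$ points. Hence a call takes time $(nK)^{O(1)}$, apart from its recursive calls. A call at depth $i$ makes at most $K_i$ calls at each child. It therefore causes at most $K$ calls at each descendant, and its total time is still $(nK)^{O(1)}$.

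**Computing the convex hulls.** Process the vertices of depth at least $q+2$ from the leaves upward. Let $t$ have depth $i+1$, so that $S_t$ is $g_{d-i}$-flexible and has at most $ci$ coordinates. The hulls of all proper descendants of $t$ are already stored.

Call $\mathrm{Search}(t,\pi,0)$, where $\pi$ projects onto the coordinates of $t$ itself. By (6), this either gives a point of $S_t$ or shows that $S_t$ is empty. In the latter case, answer no.

For each integer vector $\lambda$ with $\|\lambda\|\le R_i$, maximize $\lambda\cdot x$ over $S_t$ as follows. Start from the point just found. Use at most $K_i$ membership tests to look for an integer vector $z$ with
$$\|z\|\le g_{d-i},\qquad x+z\in S_t,\qquad \lambda\cdot z>0 .$$
If there is one, move to $x+z$ and repeat. Whenever $x$ is not optimal, one of the steps from $x$ to an optimal point is such a vector. Each move gains at least $1$, and $|\lambda\cdot x|\le ciR_in$ on $S_t$. So we reach the maximum after $(nK)^{O(1)}$ tests.

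There are at most $K_i$ vectors $\lambda$. By Lemma 10(d), the resulting inequalities define $\operatorname{conv}S_t$, and we store them. Each hull is computed only once, so this phase takes time $(nK)^{O(1)}$.

**The top levels.** For each vertex $t$ of depth $q+1$, list $S_t$ by testing all of the at most $(2n+1)^{cq}$ candidates. For the vertices of depth at most $q$, in bottom-up order, list $T_t$ by adding one summand at a time, and then apply (6). All partial sums have at most $cq$ entries, each in $[-2n,2n]$.

The total time is $K^{O(1)}n^{O(cq+1)}$, and (7) gives the first bound. Listing the sets explicitly at all $d$ levels gives the bound $n^{O(cd)}$. ∎

**Corollary 13.** *Generalized Fair Matching with $c\ge2$ colors can be solved*

*(a) in time $2^{O(c^{\mathrm{td}+1}\log c)}n^{O(1)}$, which is $2^{O(c^{\mathrm{td}})}n^{O(1)}$ for fixed $c$;*

*(b) in time $n^{O(ck)}$ if $\mathrm{td}\le\log_c\log n+k$, where $k\ge1$ is an integer.*

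*Proof.* Compute an elimination forest of depth $d=\mathrm{td}$ by running the two methods of Section 2 in parallel. For (a), apply Theorem 12 with $q=0$.

For (b), first suppose that $d\le2k$. Then the forest is found in time $n^{O(k)}$, and the bound $n^{O(cd)}$ suffices. Now suppose that $d>2k$. Then $d\le2\log_c\log n$, so the forest is found in polynomial time. Apply Theorem 12 with $q=2k$. Since
$$(2k+1)^3c^{\,d-2k+1}\le(2k+1)^3c^{1-k}\log n=O(\log n),$$
the running time is $n^{O(\log c)}n^{O(ck)}=n^{O(ck)}$. ∎

## 5 Concluding Remark

For a fixed number $c\ge3$ of colors, and unless the W-hierarchy collapses to FPT, the optimal dependence of Generalized Fair Matching on tree-depth is $2^{\Theta(c^{\mathrm{td}})}$, and polynomial time ends at tree-depth $\log_c\log n+O(1)$. We leave the following questions open.

- For fixed tree-depth $d\ge10$, Theorem 8 and Corollary 13 leave a gap between the exponents $c^{d-9}$ and $c^{d+1}\log c$. What is the exact power of $c$?
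- For fixed $c$ and $\Delta_U\le r$, is the exponent $r$ in Theorem 9 attained by a kernel or a compression?
- Our algorithm uses the fact that the fair signatures at a right vertex form a flexible set, and Lemma 4 uses the Max-Min measure. Is there a similar boundary for the margin-of-victory measure?

## References

1. A. Abboud, K. Lewi and R. Williams. Losing weight by gaining edges. ESA 2014.
2. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.
3. H. L. Bodlaender, C. Groenland and M. Pilipczuk. Parameterized complexity of Binary CSP: vertex cover, treedepth, and related parameters. arXiv:2208.12543.
4. N. Boehmer and T. Koana. The complexity of finding fair many-to-one matchings. ICALP 2022. arXiv:2206.06988.
5. J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder and R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. SODA 2021.
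6. H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM* 61, 2014.
7. F. Eisenbrand, C. Hunkenschröder and K.-M. Klein. Faster algorithms for integer programs with block structure. ICALP 2018.
8. F. Eisenbrand, C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin and S. Onn. An algorithmic theory of integer programming. arXiv:1904.01361.
9. F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms* 16, 2020.
10. V. S. Grinberg and S. V. Sevastyanov. Value of the Steinitz constant. *Funct. Anal. Appl.* 14, 1980.
11. C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Lassota and A. Levin. Tight lower bounds for block-structured integer programs. IPCO 2024. arXiv:2402.17290.
12. R. Javadi and H. Shokouhi. Parameterized complexity of fair many-to-one matchings. arXiv:2411.18367.
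13. D. Knop, M. Pilipczuk and M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. arXiv:1811.01296.
14. M. Koutecký, A. Lassota and K. Ligthart. 4-block integer programming is in FPT. arXiv:2609.26746.
15. M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668.
16. H. Molter. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080.
17. S. Onn. *Nonlinear Discrete Optimization*. European Mathematical Society, 2010.
18. F. Reidl, P. Rossmanith, F. Sánchez Villaamil and S. Sikdar. A faster parameterized algorithm for treedepth. ICALP 2014.
19. A.-A. Stoica, A. Chakraborty, P. Dey and K. P. Gummadi. Minimizing margin of victory for fair political and educational districting. AAMAS 2020.
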